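# How Much Redundancy Do PAC Learning Algorithms Need to Tolerate Product Attribute Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies PAC learning when each of $n$ boolean attributes is flipped independently at its own unknown rate. Goldman and Sloan showed that such *product random attribute noise* prevents accurate learning even of a single variable. We ask how much redundancy among the attributes removes this obstacle. One bit is enough: if no two legal instances are adjacent, every concept class is learnable for any bound on the noise rates below $1/2$. For learning monomials or $k$-DNF in polynomial time, the answer is $(\frac12+o(1))\log_2 n$ bits. We give a polynomial-time algorithm that needs only one linear relation among all the attributes, with coefficients of comparable size, and need not be told the relation. In contrast, on every instance space of density at least $n^{-1/2+\gamma}$, the Goldman–Sloan bound still holds for learners that use polynomially many examples.

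## 1 Introduction

The attributes that describe an object are often not free to vary independently. A committee has a fixed number of members, a categorical feature turns on exactly one of several indicator bits, and a record may carry a checksum. It is natural to hope that such redundancy helps a learner whose attributes are recorded with noise.

In this paper we consider noise that flips attribute $i$ with an unknown probability $\nu_i\le\nu$ and leaves the label alone. Goldman and Sloan [7] proved that no algorithm can then guarantee error below $\nu/2$, even if the target is one of two given variables. Their proof uses four instances that realize all settings of two attributes and agree everywhere else. Redundant attributes may not admit four such instances.

Define the *redundancy* of a set $X$ of legal instances to be $n-\log_2|X|$. How large must it be before learning becomes possible? Correcting the errors in the examples would take redundancy linear in $n$. We show that learning takes far less.

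1. **One bit suffices for learnability.** If $X$ contains no two adjacent points, as when one attribute is a parity check, then every concept class is learnable for every $\nu<1/2$ (Theorem 1).
2. **One linear relation suffices for efficient learnability.** If the instances satisfy an unknown relation $\sum_i a_ix_i=w$ with nonzero, polynomially related coefficients, then monomials and $k$-DNF are learnable in polynomial time for every $\nu<1/2$. So is every class with an efficient statistical query algorithm whose queries each read $O(\log n)$ attributes (Theorem 2 and Corollary 1). Such a relation can cost as little as $\frac12\log_2n+O(1)$ bits.
3. **The constant $\frac12$ is optimal.** On every instance space of redundancy at most $(\frac12-\gamma)\log_2n$, learning a single variable to error below $\nu/2$ takes superpolynomially many examples (Theorem 3).

The positive results hold for every distribution on $X$. They do not work by finding the noise rates, which in general cannot be identified. We show that the remaining ambiguity in the rates has no effect on the noise-free distribution.

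## 2 The Learning Model

We use Valiant's PAC model [15], with attribute values written as $\pm1$. An *instance space* is a set $X\subseteq\{-1,1\}^n$. An example is an instance $x$, drawn from an unknown distribution $D$ on $X$, together with its label under an unknown target concept. A concept class is *learnable on $X$* if, for all $\epsilon,\delta>0$, some algorithm uses a bounded number of examples to output, with probability at least $1-\delta$, a hypothesis of error at most $\epsilon$. This must hold for every target in the class and every $D$ on $X$. As in [7], error is measured on noise-free instances.

A monomial is a conjunction of literals. A $k$-DNF formula is a disjunction of monomials with at most $k$ literals each, and $k$-CNF is the dual class. A *statistical query* asks for the noise-free expectation of a $[-1,1]$-valued function of the example, to within a tolerance $\tau$. Following Decatur and Gennaro [4], we say that it has *view* $k$ if it reads only the label and $k$ specified attributes.

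For a vector $z$ and $S\subseteq[n]$ we write $z^S=\prod_{i\in S}z_i$ and $z(S)=\sum_{i\in S}z_i$. Products of vectors are taken coordinatewise. The *moments* of $D$ are $\hat D(S)=\mathbf E_D[x^S]$, and TV denotes total variation distance.

## 3 Models for Noise and Redundancy

The oracle $\mathrm{PRA}_\nu$ of [7] draws an example and flips each attribute $x_i$ independently with a fixed probability $\nu_i\le\nu$. It returns the resulting vector $y$ with the original label. The learner knows the bound $\nu<1/2$, but not the $\nu_i$. Put
$$b=1-2\nu,\qquad \rho_i=1-2\nu_i\in[b,1].$$
The observable moments are
$$P(S)=\mathbf E[y^S]=\rho^S\hat D(S).\tag{1}$$

We consider two kinds of redundancy.

- A set is *edge-free* if no two of its points differ in exactly one coordinate. The set $\{x:\prod_i x_i=1\}$ is edge-free and has redundancy 1.
- A *$W$-hyperplane* is a set $\{x\in\{-1,1\}^n:\sum_i a_ix_i=w\}$, where the $a_i$ are nonzero reals with $\max|a_i|\le W\min|a_i|$. The vectors with exactly $\lfloor n/2\rfloor$ ones form a 1-hyperplane of redundancy $\frac12\log_2n+O(1)$.

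Arbitrary $n$-bit data can be placed on an $n$-hyperplane by appending the number of its $-1$'s in binary. This is Berger's code [1], and it adds $\lceil\log_2(n+1)\rceil$ attributes. In all our results, check attributes suffer unknown noise like the others.

## 4 Review of Related Work

Shackelford and Volper [14] learned $k$-DNF when all attributes have the same known noise rate. Goldman and Sloan [7] learned monomials when the common rate is unknown. Decatur and Gennaro [4] showed that statistical query algorithms of restricted view tolerate attribute noise of known rates. Other work avoids the lower bound of [7] by changing the problem. Bshouty, Jackson and Tamon [2] assume the uniform distribution. Cheraghchi et al. [3] output a list of hypotheses, for sparse conjunctions under a limited independence assumption.

The closest result we know comes from coding theory. Wagner et al. [16] show that the syndromes of a known linear code determine independent flip rates if the code has distance at least 3. This takes redundancy at least $\log_2(n+1)$. Theorem 1 needs only distance 2, and the code may be nonlinear and unknown. For real variables with *additive* errors, Geary [6] used higher moments to find a linear relation, and Gassiat, Le Corff and Lehéricy [5] showed that dependence among coordinates can permit deconvolution without knowledge of the noise. Table 1 compares the boolean results.

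| Instance space | Redundancy | Rates | Result |
|---|---|---|---|
| Whole cube | 0 | known | $k$-DNF in polynomial time [4, 14] |
| Whole cube | 0 | unknown | error below $\nu/2$ impossible [7] |
| Linear code of distance 3 | $\ge\log_2(n+1)$ | unknown | rates identifiable [16] |
| Edge-free | as low as 1 | unknown | every class learnable [§5] |
| $\mathrm{poly}(n)$-hyperplane | as low as $\frac12\log_2n+O(1)$ | unknown | $k$-DNF in polynomial time [§6] |
| Arbitrary | $\le(\frac12-\gamma)\log_2n$ | unknown | superpolynomial sample needed [§7] |

Table 1: Learning under product random attribute noise. The negative results already hold for the class of single variables.

We borrow three ideas. Lemma 1 is a quantitative instance of the convexity argument of Kempf and Ness [10]. Lemma 2 is a weighted form of the $\mathfrak{sl}_2$ relations on the lattice of subsets (see Proctor [13]). Lemma 4 is an approximate version of the construction in [7], which uses the induced distributions of Kearns and Li [9].

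## 5 Learning With One Bit of Redundancy

In this section we show that noisy data determine any distribution with edge-free support.

The idea is easiest to see when $\prod_ix_i=1$ always holds. Then $\hat D(S)=\hat D([n]\setminus S)$, so by (1),
$$\hat D(S)^2=P(S)\,P([n]\setminus S)\,/\,P([n]).$$
The unknown rates have cancelled, and the sign of $\hat D(S)$ is that of $P(S)$. For a general edge-free support, a weaker symmetry survives: each coordinate lies in exactly half of the sets $S$, when these are weighted by $\hat D(S)^2$. This turns out to be enough.

**Lemma 1** *Let $D$ and $D'$ each have edge-free support, and let $\rho,\rho'\in[b,1]^n$. If $|\rho^S\hat D(S)-\rho'^S\hat D'(S)|\le\eta\le1$ for all $S$, then*
$$\|D-D'\|_1\le3\cdot2^nb^{-4n}\sqrt\eta .$$

**Proof:** Let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped. By Parseval's identity,
$$0=\sum_xD(x)D(x^{\oplus i})=2^{-n}\sum_S\bigl(1-2\cdot\mathbf 1[i\in S]\bigr)\hat D(S)^2 .$$
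Put $\lambda_i=\ln(\rho_i/\rho'_i)$ and $\bar\lambda=\lambda([n])/2$. Multiplying by $\lambda_i$ and summing over $i$ gives
$$\sum_S(\lambda(S)-\bar\lambda)\hat D(S)^2=0,\tag{2}$$
and the same holds for $D'$.

Let $B=b^{-n}$. Each of $|\lambda(S)|$, $|\bar\lambda|$ and $|\lambda(S)-\bar\lambda|$ is at most $\ln B\le B$. Put $G(S)=e^{\lambda(S)}\hat D(S)$. The hypothesis gives $|G(S)-\hat D'(S)|\le B\eta$, and hence $|G(S)^2-\hat D'(S)^2|\le2B^2\eta$. So (2) for $D'$ yields
$$\sum_S(\lambda(S)-\bar\lambda)G(S)^2\le2^{n+1}B^3\eta.$$
Subtracting $e^{2\bar\lambda}$ times (2), we obtain
$$\sum_S(\lambda(S)-\bar\lambda)\bigl(e^{2\lambda(S)}-e^{2\bar\lambda}\bigr)\hat D(S)^2\le2^{n+1}B^3\eta .$$
By the mean value theorem, the term for $S$ is at least $2B^{-2}(\lambda(S)-\bar\lambda)^2\hat D(S)^2\ge0$. Thus for every $S$,
$$|\lambda(S)-\bar\lambda|\,|\hat D(S)|\le\zeta,\qquad\text{where }\zeta=(2^nB^5\eta)^{1/2}.$$

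Taking $S=\emptyset$ shows that $|\bar\lambda|\le\zeta$. Therefore $|\lambda(S)\hat D(S)|\le2\zeta$, and so $|G(S)-\hat D(S)|\le2B\zeta$. It follows that
$$|\hat D(S)-\hat D'(S)|\le2B\zeta+B\eta\le3\cdot2^{n/2}B^4\sqrt\eta.$$
Finally, Cauchy–Schwarz and Parseval give $\|D-D'\|_1\le2^{n/2}\max_S|\hat D(S)-\hat D'(S)|$. $\square$

**Theorem 1** *For every $\nu<1/2$, every concept class is learnable from $\mathrm{PRA}_\nu$ on every edge-free instance space $X$, using $(2/b)^{O(n)}\,\mathrm{poly}(1/\epsilon)\ln(2/\delta)$ examples. The learner need not know $X$.*

**Proof:** We first recover an unlabeled distribution $D$ on $X$. Choose $\eta$ so that the bound of Lemma 1 equals $\epsilon$. By Hoeffding's inequality, $O(\eta^{-2}(n+\ln(1/\delta)))$ draws estimate all $P(S)$ to within $\eta/4$. Search a finite grid of pairs $(D',\rho')$, where $D'$ has edge-free support and $\rho'\in[b,1]^n$, for one whose noisy moments are within $\eta/2$ of the estimates. If the grid is fine enough, a rounding of $(D,\rho)$ that preserves the zeros of $D$ qualifies. By Lemma 1, any pair found has $\|D-D'\|_1\le\epsilon$.

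Now let $q_+,q_-$ be the probabilities of the two labels, and let $D_+,D_-$ be the conditional distributions of the instance. Labels are never corrupted, so we can estimate $q_\pm$ and apply the above to each $D_\pm$. This gives functions $f_\pm$ with $\|f_\pm-q_\pm D_\pm\|_1=O(\epsilon)$, where we use the zero function for a label whose observed frequency is below $\epsilon$.

Classify $x$ as positive when $f_+(x)>f_-(x)$. At any misclassified point,
$$D(x)\le|f_+(x)-q_+D_+(x)|+|f_-(x)-q_-D_-(x)|.$$
So the error is $O(\epsilon)$, and rescaling $\epsilon$ and $\delta$ completes the proof. $\square$

**Remark:** The edge-free spaces are exactly those on which $D$ is always identifiable. If $x$ and $x^{\oplus i}$ are both legal, noise in attribute $i$ cannot be told from a mixture of these two points. The rates, however, need not be identifiable even on an edge-free space. For the uniform distribution on $\{(1,-1),(-1,1)\}$, the data reveal only $\rho_1\rho_2$.

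## 6 Learning Efficiently on a Hyperplane

In this section we give an efficient algorithm for instances on an unknown hyperplane.

The main idea is as follows. For $u,v\in\mathbb R^n$, define an operator on real functions $F$ of subsets of $[n]$ by
$$(L_{u,v}F)(T)=\sum_{j\notin T}u_jF(T\cup\{j\})+\sum_{j\in T}v_jF(T\setminus\{j\}).$$
Multiply the relation $\sum_j a_jx_j=w$ by $\rho^Tx^T$ and take expectations. By (1), the result is
$$(L_{u,v}-w)P=0,\qquad\text{where } u_j=a_j/\rho_j,\quad v_j=a_j\rho_j.\tag{3}$$
These equations are linear in $(u,v,w)$, and $v_j/u_j=\rho_j^2$. They may have spurious solutions, with the wrong ratios. But if two operators annihilate $P$, then so does their commutator $[A,A']=AA'-A'A$, and here the commutator is diagonal. We use this to show that a spurious solution still gives the right *product* $\rho^S$ whenever $P(S)\ne0$. That product is all we need to recover $\hat D(S)$.

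For $s\in\mathbb R^n$, let $(H_sF)(T)=\bigl(s([n])-2s(T)\bigr)F(T)$.

**Lemma 2** *$[L_{u,v},L_{u',v'}]=H_{uv'-vu'}$ and $[H_s,L_{u,v}]=2L_{su,-sv}$.*

**Proof:** In the first commutator, the terms that change two different coordinates cancel. The terms that change coordinate $j$ twice contribute $(u_jv'_j-v_ju'_j)F(T)$ if $j\notin T$, and its negative if $j\in T$. In the second commutator, the $(T,T')$ entry of $L_{u,v}$ is multiplied by $2s(T')-2s(T)$. $\square$

Commutators produce sums over $S$. To pass from sums to products we need a logarithm, in the following form.

**Lemma 3** *For $0<\kappa\le1$ there is an odd function $f:\mathbb R^2\to\mathbb R$, with Lipschitz constant $(2/\kappa)^{O(1)}$, such that*
$$f(\alpha-\beta,\ \alpha^2-\beta^2)=\frac{\ln(\alpha/\beta)}{\alpha+\beta}$$
*whenever $\alpha$ and $\beta$ have the same sign and absolute values in $[\kappa^2,1]$.*

**Proof:** Let $\Omega$ be the set of such pairs $(\alpha,\beta)$, and write $s=\alpha-\beta$, $\mu=\alpha+\beta$ and $t=s\mu$. The right side equals $sG$, where
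$$G=\frac1\mu\int_0^1\frac{d\theta}{\beta+\theta s}.$$
The set $\Omega$ consists of two squares at distance at least $\kappa^2$ from each other. On each, $G$ and its first derivatives are bounded by $(2/\kappa)^{O(1)}$. Hence there is an $M=(2/\kappa)^{O(1)}$ such that $|G|\le M$ and $|G-G^*|\le M(|s-s^*|+|\mu-\mu^*|)$, where stars refer to any second point of $\Omega$. We have $|s|\le1$, $|\mu^*|\le2$ and $s(\mu-\mu^*)=(t-t^*)-(s-s^*)\mu^*$. Therefore
$$|sG-s^*G^*|\le M|s-s^*|+|s|\,|G-G^*|\le4M\bigl(|s-s^*|+|t-t^*|\bigr).$$

So $sG$ is a well-defined Lipschitz function $f_0$ of $(s,t)$ on the image of $\Omega$. It is odd, because exchanging $\alpha$ and $\beta$ negates $s$, $t$ and $sG$. Extend it to $\mathbb R^2$ by McShane's formula [11], $f_1(z)=\inf_{z'}\{f_0(z')+4M\|z-z'\|_1\}$, and take $f(z)=(f_1(z)-f_1(-z))/2$. $\square$

**Theorem 2** *There is an algorithm with the following guarantee. Let $D$ be supported on an unknown $W$-hyperplane, and let $\nu<1/2$. Given $W$, $\nu$ and $S\subseteq[n]$, the algorithm estimates $\hat D(S)$ to within $\tau$, with probability at least $1-\delta$, using*
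$$m=(2nW/b)^{O(1)}\;b^{-2|S|}\,\tau^{-2}\ln(2/\delta)$$
*instances from $\mathrm{PRA}_\nu$ and time polynomial in $m$ and $2^{|S|}$.*

**Proof:** Figure 1 gives the algorithm. There $\kappa=b^2/W$, and $\mathcal N_\ell$ is the family of sets that differ from $S$ or from $\emptyset$ in at most $\ell$ elements. We set
$$\eta=\tau\, b^{|S|}(\kappa/2n)^{C_0},$$
where $C_0$ is an absolute constant chosen at the end.

> **Inputs:** $n,\nu,W,S,\tau,\delta$, and access to $\mathrm{PRA}_\nu$.
> **Output:** An estimate of $\hat D(S)$.
>
> 1. Draw $\lceil2\eta^{-2}\ln(2|\mathcal N_6|/\delta)\rceil$ noisy instances. For $T\in\mathcal N_6$, let $\tilde P(T)$ be the sample mean of $y^T$.
> 2. **For** each $\sigma\in\{-1,1\}^S$, use linear programming to seek $u',v'\in[-1,1]^n$ and $w'\in[-n,n]$ such that
>    - (a) $\sigma_iu'_i\ge\kappa$ and $\sigma_iv'_i\ge\kappa$ for all $i\in S$;
>    - (b) $|((L_{u',v'}-w')\tilde P)(T)|\le2n\eta$ for all $T\in\mathcal N_5$.
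> 3. Take any solution found (fail if there is none), and put $r=\max\{b^{|S|},\ \prod_{i\in S}\sqrt{v'_i/u'_i}\}$.
> 4. **Output** $\tilde P(S)/r$.

Figure 1: Estimating a noise-free moment when neither the rates nor the hyperplane is known.

Since $|\mathcal N_6|=O(n^6)$, the sample and time bounds hold. By Hoeffding's inequality, with probability at least $1-\delta$ we have $|\tilde P-P|\le\eta$ on $\mathcal N_6$. We assume this from now on.

Scale the relation so that $\max|a_j|=b$. Then in (3) we have $|w|\le n$, and $u_j,v_j$ have the same sign and absolute values in $[\kappa,1]$. Put $K=L_{u,v}-w$. Its rows have absolute sum at most $2n$, and $KP=0$. So $(u,v,w)$ is feasible in step 2 for one choice of $\sigma$.

Let $K'=L_{u',v'}-w'$ come from the solution taken in step 3. Its rows also have absolute sum at most $2n$, so $|K'P|\le4n\eta$ on $\mathcal N_5$.

Call a quantity *small* if its absolute value is at most $(2n/\kappa)^{O(1)}\eta$, with an absolute exponent that does not depend on $C_0$. Put
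$$\alpha=uv',\qquad\beta=vu',\qquad d_j=(\alpha_j-\beta_j,\ \alpha_j^2-\beta_j^2)\in\mathbb R^2,\qquad\phi_j=f(d_j),$$
with $f$ from Lemma 3. Write $d(T)=\sum_{j\in T}d_j$, and let $K''=L_{\phi u,-\phi v}$. We prove three claims in turn.

1. $\|d(T)\|_1\,P(T)$ is small for $T\in\mathcal N_2$.
2. $K''P$ is small on $\mathcal N_1$.
3. $(\ln r-\ln\rho^S)\,P(S)$ is small.

We will twice use the following identity, which holds because $P(\emptyset)=1$:
$$2s(T)P(T)=(H_sP)(\emptyset)\,P(T)-(H_sP)(T).\tag{4}$$

For item 1, note that $K$ and $K'$ connect only sets that differ in at most one element. Hence any product of between one and four factors from $\{K,K'\}$ maps $P$ to a function that is small on $\mathcal N_2$. Scalars do not affect commutators, so Lemma 2 gives
$$[K,K']=H_{\alpha-\beta},\qquad[[[K,K'],K],K']=2H_{\alpha^2-\beta^2}.$$
Thus $H_{\alpha-\beta}P$ and $H_{\alpha^2-\beta^2}P$ are small on $\mathcal N_2$. Item 1 follows from (4) and $|P|\le1$.

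For item 2, since $f$ is odd, the entries of $K''$ are
$$K''(T,T')=K(T,T')\,f\bigl(d(T')-d(T)\bigr).$$
This includes the diagonal, where $f(0)=0$. Because $KP=0$, we may write
$$(K''P)(T)=\sum_{T'}K(T,T')\Bigl[f\bigl(d(T')-d(T)\bigr)-f\bigl(-d(T)\bigr)\Bigr]P(T').$$
The bracket is at most $(2/\kappa)^{O(1)}\|d(T')\|_1$ in absolute value. If $T\in\mathcal N_1$, only sets $T'\in\mathcal N_2$ contribute, so the sum is small by item 1.

For item 3, note that $|\phi_j|\le(2/\kappa)^{O(1)}$, which bounds the entries of $K''$. Both $K'P$ and $K''P$ are small on $\mathcal N_1$, so $[K'',K']P$ is small at $\emptyset$ and at $S$. By Lemma 2, $[K'',K']=H_{\phi(\alpha+\beta)}$. So by (4),
$$P(S)\sum_{i\in S}\phi_i(\alpha_i+\beta_i)\quad\text{is small.}$$
For $i\in S$, constraint (a) ensures that $\alpha_i$ and $\beta_i$ have the same sign and absolute values in $[\kappa^2,1]$. Lemma 3 then gives
$$\phi_i(\alpha_i+\beta_i)=\ln(\alpha_i/\beta_i)=\ln(v'_i/u'_i)-2\ln\rho_i .$$
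This proves item 3, since $\rho^S\ge b^{|S|}$ and so the maximum in step 3 can only move $r$ toward $\rho^S$.

To finish, both $r$ and $\rho^S$ are at least $b^{|S|}$, so $|1/r-1/\rho^S|\le b^{-|S|}|\ln r-\ln\rho^S|$. Hence
$$\left|\frac{\tilde P(S)}r-\hat D(S)\right|\le\frac\eta r+|P(S)|\left|\frac1r-\frac1{\rho^S}\right|\le b^{-|S|}(2n/\kappa)^{O(1)}\eta .$$
This is at most $\tau$ when $C_0$ is large enough. $\square$

**Corollary 1** *On an unknown $W$-hyperplane, a statistical query of view $k\ge1$ can be answered from $\mathrm{PRA}_\nu$ in time polynomial in $n$, $W$, $(2/b)^k$, $1/\tau$ and $\ln(1/\delta)$. In particular, for constant $k$, monomials, $k$-CNF and $k$-DNF are properly learnable in time polynomial in $n$, $W$, $1/(1-2\nu)$, $1/\epsilon$ and $\ln(1/\delta)$.*

**Proof:** For each value of the label, the query is a linear combination of $2^k$ functions $x^S$ with $|S|\le k$ and coefficients in $[-1,1]$. Estimate the label probabilities to within $\tau/8$, and ignore any label whose estimate is below $\tau/4$. For each remaining label, apply Theorem 2 to the conditional distribution with tolerance $\tau/2^{k+2}$. Each label then contributes error at most $\tau/2$.

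To learn $k$-DNF, consider the $M\le(2n+1)^k$ possible terms. For each, estimate to within $\epsilon/(2M)$ the probability that it is true and the label is negative. Output the disjunction of the terms whose estimates are at most $\epsilon/(2M)$. Every term of the target is included, and each other included term adds error at most $\epsilon/M$. The case of $k$-CNF, which includes monomials, is dual. $\square$

**Remark:** For fixed $\nu$ and polynomial $W$, queries of view $O(\log n)$ take polynomial time. If the rates were known, the estimator $\tilde P(S)/\rho^S$ would use $O(b^{-2|S|}\tau^{-2}\ln(2/\delta))$ examples. Theorem 2 exceeds this by a polynomial factor that does not depend on $S$ or $\tau$.

## 7 Instance Spaces With Too Little Redundancy

In this section we show that no instance space can do substantially better than a hyperplane.

**Theorem 3** *Fix $0<\nu<1/2$, $0<\gamma\le1/2$ and $C>0$. For all sufficiently large $n$, the following holds for every $X\subseteq\{-1,1\}^n$ of redundancy at most $(\frac12-\gamma)\log_2n$. No algorithm that uses at most $n^C$ examples from $\mathrm{PRA}_\nu$ learns the class $\{x_1,\dots,x_n\}$ on $X$ with $\epsilon<\nu/2$ and $\delta=1/3$. This is so even if the algorithm knows $X$, has unlimited time, and may output any hypothesis.*

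The space $X$ need not contain the four instances used in [7]. We replace them with four distributions that look alike after noise. Given two coordinates $i,j$, write $x=(e,z)$, where $e=(x_i,x_j)$ and $z$ holds the other coordinates. Let $X_e=\{z:(e,z)\in X\}$. Let $N$ be the symmetric stochastic matrix that flips each coordinate of $z$ independently with probability $\nu$.

**Lemma 4** *Suppose there are distributions $\mu_e$ on the four sets $X_e$, and a distribution $\bar\mu$, such that $\mathrm{TV}(N\mu_e,\bar\mu)\le\theta$ for all $e$. Then learning $\{x_i,x_j\}$ on $X$ with $\epsilon<\nu/2$ and $\delta=1/3$ requires at least $1/(6\theta)$ examples.*

**Proof:** Let $D$ choose $x_i$ uniformly, make $x_j$ differ from $x_i$ with probability $\nu$, and then draw $z$ from $\mu_e$. In the first learning problem, the target is $x_i$ and $(\nu_i,\nu_j)=(\nu,0)$. In the second, the target is $x_j$ and $(\nu_i,\nu_j)=(0,\nu)$. All other rates equal $\nu$.

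In both problems the label is uniform, and $y_i,y_j$ are independent copies of it, each flipped with probability $\nu$. Replacing the noisy $z$ by an independent draw from $\bar\mu$ changes either distribution on examples by at most $\theta$, and makes the two equal. So samples of size $m$ from the two problems are within $2m\theta$ in total variation.

The targets disagree with probability $\nu>2\epsilon$, so no hypothesis succeeds on both. The two success probabilities therefore sum to at most $1+2m\theta$, and this must be at least $4/3$. $\square$

We also need a theorem of Kane. The *average sensitivity* of a boolean function is the expected number of coordinates whose flip changes its value at a uniformly random point.

**Lemma 5 (Kane [8])** *For fixed $d$, the sign of a real polynomial of degree at most $d$ on $\{-1,1\}^m$ has average sensitivity at most $\sqrt m\,(\log_2(m+2))^{O(1)}$.*

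**Proof of Theorem 3:** Let $q=2^n/|X|\le n^{1/2-\gamma}$ and $\theta=n^{-C}/7$. We find a pair $i,j$ that satisfies the hypothesis of Lemma 4.

*Choosing the pair.* Let $x$ be uniform on $X$. Let $\xi\in\{-1,1\}^n$ be independent of $x$, with independent coordinates that equal $-1$ with probability $t=(\ln n)^2/n$. Let $\pi$ be the distribution of $x'=x\xi$. Writing $I$ for mutual information and $\mathrm{Ent}$ for entropy, the independence of the $\xi_i$ gives
$$\sum_iI(\xi_i;x')\le I(\xi;x')=\mathrm{Ent}(x')-\mathrm{Ent}(x)\le\ln q .$$
Let $i,j$ be the two coordinates with the smallest terms on the left. Both terms are at most $(\ln q)/(n-1)$.

Let $\pi_\pm$ be the distribution of $x'$ given $\xi_i=\pm1$. Then $\pi=(1-t)\pi_++t\pi_-$, and flipping coordinate $i$ exchanges $\pi_+$ and $\pi_-$. So this flip moves $\pi$, in total variation, by
$$(1-2t)\,\mathrm{TV}(\pi_+,\pi_-)\le\mathrm{TV}(\pi_-,\pi)\le\sqrt{I(\xi_i;x')/(2t)}=o(1).\tag{5}$$
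The second inequality is Pinsker's, combined with $I(\xi_i;x')\ge t\,\mathrm{KL}(\pi_-\|\pi)$. The same holds for $j$.

*A separating function.* Suppose the hypothesis of Lemma 4 fails for this pair. We claim that there are four functions $g_e(z)$ with
$$|g_e|\le6,\qquad\sum_eg_e=0,\qquad Ng_e\ge\theta/2\ \text{ on }X_e.\tag{6}$$
If some $X_e$ is empty, take that $g_e$ to be $-3$ and the others to be $1$.

Otherwise, consider any distributions $\mu_e$ on the $X_e$, and let $\bar\mu$ be the average of the $N\mu_e$. Then
$$2\theta<\sum_e\|N\mu_e-\bar\mu\|_1=\max_{|h_e|\le1}\ \sum_e\langle\mu_e,\,N(h_e-\bar h)\rangle,$$
where $\bar h$ is the average of the four functions $h_e$. By the minimax theorem, a single choice of the $h_e$ makes the last sum at least $2\theta$ for all choices of the $\mu_e$. Let $m_e$ be the minimum of $N(h_e-\bar h)$ on $X_e$. Then $|m_e|\le2$, and the average $\bar m$ is at least $\theta/2$. The functions $g_e=h_e-\bar h-m_e+\bar m$ satisfy (6).

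Define $\psi(e,z)=(Ng_e)(z)$. Then $\psi\ge\theta/2$ on $X$, while for every $z$ at least one of the four values $\psi(e,z)$ is nonpositive. So the four images of the set $\{\psi\le0\}$ under flips of $i$ and $j$ cover the cube. By (5),
$$\pi(\psi\le0)\ge\tfrac14-o(1).\tag{7}$$

*The separating function is too smooth.* Now let $x$ be uniform on the whole cube, and again put $x'=x\xi$. Since $\psi\ge\theta/2$ on $X$,
$$\pi(\psi\le0)\le q\,\Pr[\psi(x)\ge\theta/2\ \text{ and }\ \psi(x')\le0].\tag{8}$$
Put $p=n^{-\gamma}$ and $d=\lceil(2C+1)/\gamma\rceil$. Generate $\xi$ in two stages: put each coordinate in a set $R$ with probability $p$, and then flip each coordinate of $R$ with probability $t/p$.

Expand $\psi=\sum_S\psi_Sx^S$ and $g_e(z)=\sum_Sg_Sx^S$ as polynomials in $x=(e,z)$. Then $|\psi_S|\le b^{|S|-2}|g_S|$ and $\sum_Sg_S^2\le36$. Let $\psi^R$ keep only the terms of $\psi$ with $|S\cap R|<d$. Since $b<1$ and $d$ are constants,
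$$\mathbf E_{R,x}\bigl[(\psi(x)-\psi^R(x))^2\bigr]\le\sum_S\binom{|S|}dp^d\,b^{2|S|-4}g_S^2=O(p^d).$$
Given $R$, each of $x$ and $x'$ is uniform. So by Markov's inequality, $|\psi-\psi^R|<\theta/4$ at both points, except with probability $O(p^d/\theta^2)=O(1/n)$. Outside this exception, the event in (8) implies
$$\psi^R(x)>\theta/4>\psi^R(x').$$

Fix $R$ and the coordinates of $x$ outside $R$. Then $\psi^R-\theta/4$ is a polynomial of degree less than $d$ in $|R|$ variables. Move from $x$ to $x'$ one coordinate at a time. Each intermediate point is uniform on the subcube and independent of $\xi$. So the sign of the polynomial changes with probability at most $t/p$ times its average sensitivity. By Lemma 5 and $\mathbf E\sqrt{|R|}\le\sqrt{pn}$, the probability in (8) is at most
$$O(1/n)+(t/p)\sqrt{pn}\,(\log n)^{O(1)}=n^{-1/2+\gamma/2}(\log n)^{O(1)}.$$
Multiplying by $q\le n^{1/2-\gamma}$ gives $\pi(\psi\le0)=o(1)$, which contradicts (7). All estimates are uniform in $X$. Hence Lemma 4 applies for large $n$, and at least $7n^C/6$ examples are needed. $\square$

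**Remark:** On $\{x:\prod_ix_i=1\}$ with $n\ge3$, taking each $\mu_e$ uniform gives $\theta=b^{n-2}/2$ in Lemma 4. So the sample size in Theorem 1 must be exponential in $n$.

**Remark:** A recent preprint [12] improves the bound of Lemma 5 to $8d\sqrt m$ for all $d$. With that bound we may take $p=1$ and $d=O(\log n)$ above, since the discarded terms of $\psi$ have squared norm at most $36b^{2d-4}$. The probability in (8) is then $O((\log n)^3/\sqrt n)$, and Theorem 3 extends to redundancy $\frac12\log_2n-4\log_2\log_2n$.

## 8 Final Thoughts

The harm done by product random attribute noise depends sharply on which instances are legal. A parity check removes the information-theoretic barrier of [7], though at exponential cost. For any fixed $0<\nu<1/2$, the least redundancy at which monomials or $k$-DNF can be learned in polynomial time is $(\frac12+o(1))\log_2n$. The threshold is the same if only the sample size must be polynomial, and it is attained by fixing the number of attributes that are on.

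### 8.1 Future research directions

Three questions remain open.

- Every class is learnable on an edge-free space, and the proof in [7] applies to any space that contains a two-dimensional face of the cube. Is the absence of such a face enough for learnability?
- Suppose redundancy may be added only by appending check attributes to unconstrained data. Our bounds place the number needed for efficient learning between $(\frac12-o(1))\log_2n$ and $\lceil\log_2(n+1)\rceil$. What is the right constant?
- Does Theorem 2 extend to spaces on which each attribute is a polynomial of bounded degree in the others?
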